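\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bfE}{\mathbf{E}}
\newcommand{\bs}{{\boldsymbol{\sigma}}}
\newcommand{\frS}{\mathfrak{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\re}{\mathrm{e}}
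\DeclareMathOperator{\tr}{tr}

\title{A randomized Riccati iteration for risk-averse feedback control\\ with finitely many actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback control of parabolic equations with random coefficients is studied under the entropic risk measure with risk-aversion parameter~$\theta$. For this problem, Guth and Kunisch proved local quadratic convergence of a Riccati-based sequential quadratic programming (SQP) method. Here the quadratic subproblems are first averaged over closed-loop trajectories driven by artificial actuator noise. For finitely many actuators, the resulting iteration needs no initial guess and, with high probability, converges quadratically after $O(\theta^{1/4}\log^{10}\theta)$ steps as $\theta\to\infty$. Without a running tracking cost, $O(\log^{10}\theta)$ steps suffice. Each step uses one Riccati equation and $O(\theta^2)$ independent closed-loop simulations. The coefficients need only depend continuously on the countably many parameters. In contrast, an example with one actuator is given in which the SQP method, started from the uncontrolled state and run with any polynomially bounded step sizes, needs at least of order $\sqrt\theta/\log\theta$ steps to reach a fixed accuracy.
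\end{abstract}

\section{Introduction}
A control that is tuned to the average behavior of an uncertain system may perform poorly in unfavorable scenarios. Risk measures give such scenarios more weight. The price is that a tracking problem for a linear equation is no longer linear quadratic, so that a single Riccati equation does not provide its solution. It is natural to ask how many Riccati equations are needed, and how this number grows with the aversion to risk.

We study this question for the problem of minimizing
\begin{align}\label{eq:J}
\frac12\int_0^T\Big(\calR_\theta\big(\|C(y(\cdot;t)-g(t))\|_H^2\big)+\|u(t)\|_U^2\Big)\rd t
+\frac12\calR_\theta\big(\|P(y(\cdot;T)-g_T)\|_H^2\big)
\end{align}
over deterministic controls $u\in L^2(0,T;U)$, subject to
\begin{align}\label{eq:sys}
\dot y(\bs;t)=A(\bs)y(\bs;t)+Bu(t)+f(t),\qquad y(\bs;0)=y_0,\qquad \bs\in\frS.
\end{align}
Here $V\hookrightarrow H\hookrightarrow V'$ is a Gelfand triple of separable Hilbert spaces and $A(\bs)\in\calL(V,V')$. The remaining data are $B\in\calL(U,H)$, $C,P\in\calL(H)$, $f\in L^2(0,T;V')$, $g\in\calC([0,T];H)$, and $y_0,g_T\in H$. We assume that there are finitely many actuators, that is, $U=\bbR^{N_a}$.

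\paragraph{Uncertain parameters and risk measure}
The set $\frS:=[-1,1]^\bbN$ is compact in the product topology and carries the uniform product measure, with expectation~$\bbE$. For $\theta>0$ the entropic risk of $X\in L^\infty(\frS)$ is
\[
\calR_\theta(X):=\theta^{-1}\log\bbE\big[\re^{\theta X}\big].
\]
It tends to the essential supremum as $\theta\to\infty$, and the cost loses its smoothness in this limit. To treat all values of $\theta$ at once, we put $\Theta:=\re+\theta$.

\paragraph{Contribution}
Guth and Kunisch~\cite{GK} replace~\eqref{eq:J} by its second-order Taylor polynomial about a trajectory. Assuming that each of $C$ and $P$ is zero or bounded below, they solve this subproblem by a Riccati feedback \cite[Thm.~4.1]{GK}. They show that repeated re-expansion, which is an SQP method, converges quadratically from a sufficiently good initial guess \cite[Sect.~5]{GK}.

We prove a global result with an explicit dependence on~$\theta$. The Taylor coefficients are averaged over the response of the current closed-loop system to white noise in the actuators. The noise is lowered gradually, and once it is switched off the iteration is that of~\cite{GK}. For uniformly parabolic systems with continuous parameter dependence, and for arbitrary bounded $C$ and~$P$, Theorem~\ref{thm:main} shows that, with high probability, the cost is within $\varepsilon\in(0,1]$ of its minimum after
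\begin{align}\label{eq:count}
O\big(\min\{\Theta,1/\varepsilon\}^{1/4}\log^{10}\Theta\big)+\log_2\log_2(2/\varepsilon)
\end{align}
steps. The exponent $1/4$ becomes $1/(4\nu)$ if the input reaches the observation with relative degree~$\nu$, in the sense of~\eqref{eq:order}, and it becomes $0$ if $C=0$. Theorem~\ref{thm:lower} shows that adding a line search or extrapolation, with polynomially bounded coefficients, to the SQP method does not achieve this. Such a method can need order $\sqrt\theta/\log\theta$ steps for a fixed accuracy.

The bound~\eqref{eq:count} counts sequential steps, and thus Riccati equations. It is not a bound on the total work, since a step also uses $O(\Theta^2)$ simulations, which can run in parallel. As in \cite[Sects.~3--5]{GK}, differential equations and expectations over $\frS$ are treated exactly.

\paragraph{Related work}
Open-loop control with the entropic risk is analyzed in~\cite{GKKSS} and~\cite{BGSV}. The latter proves linear convergence of a stochastic gradient method for an elliptic problem, with constants that depend on~$\theta$. Newton-type methods for related problem classes are studied in \cite{AKRS,DGHS,RSFH}. The Hessian of the reduced cost has condition number $O(\Theta)$ on bounded sets. Accelerated gradient descent~\cite{Nes} therefore reaches the region of quadratic convergence in $O(\sqrt\Theta\log\Theta)$ steps, which is the best bound that we know of for the present problem. In finite dimensions, Gaussian smoothing~\cite{DBW} and acceleration over small balls need $\varepsilon^{-2/3}$ rounds, up to factors depending on the dimension or the number of scenarios \cite{BJLLS,CJJ,JST}. Restarting gives the exponent $1/3$ under strong convexity.

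Several of our ingredients are known. The update of the subproblem is the natural gradient step of Gaussian variational inference \cite{KR,KMKL}, and we use the convexity of that problem in the mean and a square root of the covariance~\cite{CB}. Gaussian averages enter Riccati recursions in \cite{LBB,LeL}. The comparison of averaged Hessians through density ratios follows \cite[Lem.~1]{JST}. Lowering a temperature at a rate inversely proportional to the square root of a dimension is the principle of path-following and annealing methods \cite{KV,LS,NN}. The task here is to obtain such a rate although the controls, the states, and the parameters all range over infinite-dimensional spaces. Parabolic smoothing makes this possible in two ways. At each time the entire ensemble of states is nearly determined by $O(\log^2\Theta)$ functionals of the control (Lemma~\ref{lem:factor}), and over the whole horizon the effective dimension is $O(\sqrt\Theta)$ (Lemma~\ref{lem:dim}).

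\subsection{Notation}
We write $U_T:=L^2(0,T;U)$, $\calH:=L^2(\frS;H)$, and $\calX:=\calC(\frS;H)\hookrightarrow\calH$. Elements of $H$ are identified with constant functions on~$\frS$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm, and $\preceq$ is the order of self-adjoint operators. A $j$th derivative applied $j$ times to the direction $\delta$ is written $F^{(j)}(x)[\delta]^j$.

To treat the running and the terminal cost together, let $\mu$ be the Lebesgue measure on $[0,T)$ plus a unit mass at~$T$. We set $(C_t,g_t):=(C,g(t))$ for $t<T$ and $C_T:=P$. A family of cost coefficients is called continuous in $t$ if its restriction to $[0,T)$ extends continuously to $[0,T]$.

The letter $c$ denotes positive constants that may change between occurrences. They depend only on $T$, $N_a$, the embedding $V\hookrightarrow H$, the norms of the data, and the quantities in \eqref{eq:A} and~\eqref{eq:order} below. In particular, they are independent of~$\theta$.

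\section{Problem formulation}
As in~\cite{GK}, we assume that $A:\frS\to\calL(V,V')$ is continuous and that, for some $\rho\in\bbR$ and $c_A,C_A>0$,
\begin{align}\label{eq:A}
-\langle A(\bs)v,v\rangle_{V',V}+\rho\|v\|_H^2\ge c_A\|v\|_V^2,\qquad \|A(\bs)\|_{\calL(V,V')}\le C_A
\end{align}
for all $v\in V$ and $\bs\in\frS$. Then~\eqref{eq:sys} has a unique solution, which lies in $\calC([0,T];\calX)$ \cite[Lem.~2.1]{GK}. The pointwise extension $\calA$ of $A(\cdot)$ generates a semigroup on~$\calH$. Moreover, there is $\varphi>0$ such that the semigroups $\re^{zA(\bs)}$ are holomorphic and bounded, uniformly in~$\bs$, on
\[
\mathbb D:=\{z\in\mathbb C: 0<|z|<2T,\ |\arg z|<\varphi\},
\]
see \cite[Ch.~1]{Ouh}. We fix an integer $\nu\ge1$ such that
\begin{align}\label{eq:order}
\|C\re^{zA(\bs)}B\|\le c|z|^{\nu-1}\qquad\text{for all }z\in\mathbb D,\ \bs\in\frS.
\end{align}
This is no restriction, because $\nu=1$ is always admissible.

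Let $y^\circ$ be the uncontrolled state. Then $y(\cdot;t)=y^\circ(t)+S_tu$, where
\[
S_tu:=\int_0^t\re^{(t-s)\calA}Bu(s)\rd s,\qquad \|S_t\|_{\calL(U_T,\calX)}\le c,
\]
and~\eqref{eq:J} takes the reduced form
\[
J(u)=\frac12\|u\|^2+\frac12\int\calR_\theta\big(\|C_t(y^\circ(t)+S_tu-g_t)\|_H^2\big)\rd\mu(t).
\]
Since $\calR_\theta$ is convex and monotone, $J$ is strongly convex. It is also continuous, so it has a unique minimizer~$u_\star$.

\paragraph{Truncation of the tracking term}
We have $\|u_\star\|^2\le2J(0)\le\varrho^2$, where $\varrho^2:=\int\|C_t(y^\circ(t)-g_t)\|_\calX^2\rd\mu(t)$ does not depend on~$\theta$. Let $r_0>0$ be an upper bound for $\|C_t(y^\circ(t)+S_tu-g_t)\|_\calX$ over all $t$ and all $\|u\|\le\varrho+2$. Choose a smooth convex function $\chi_0$ on $[0,\infty)$ that equals $r^2$ on $[0,r_0]$ and is affine on $[2r_0,\infty)$. Then $\chi(z):=\chi_0(\|z\|_H)$ is smooth and convex on~$H$, and each of its derivatives of positive order is bounded. Define
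\[
\ell_t(x):=\tfrac12\calR_\theta\big(\chi(C_t(y^\circ(t)+x-g_t))\big)\quad(x\in\calX),\qquad
\widetilde J(u):=\frac12\|u\|^2+\int\ell_t(S_tu)\rd\mu(t).
\]
The functional $\widetilde J$ is strongly convex and agrees with $J$ for $\|u-u_\star\|\le2$. Hence it has the same minimizer, and
\begin{align}\label{eq:trunc}
\tfrac12\|u-u_\star\|^2\le\widetilde J(u)-J(u_\star),\qquad
\widetilde J(u)=J(u)\ \text{ whenever }\ \widetilde J(u)-J(u_\star)\le1.
\end{align}

\paragraph{Factorization of the control-to-state map}
The next lemma rests on polynomial approximation over a geometric mesh, a device familiar from $hp$ time stepping~\cite{SS}. No smoothness in $\bs$ is needed. Let $(\epsilon_i)_{i\ge1}$ be the unit vectors of~$\ell^2$.

\begin{lemma}\label{lem:factor}
There are $\Gamma\in\calL(\ell^2,\calX)$ and a strongly continuous family $R_t\in\calL(U_T,\ell^2)$ such that, for all $t\in[0,T]$ and $i\ge1$,
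\[
S_t=\Gamma R_t,\qquad\|\Gamma\|\le c,\qquad\|R_t^*\epsilon_i\|^2\le a_i:=c\,\re^{-\sqrt i/c}.
\]
In particular, $\|R_t\|_\HS\le c$.
\end{lemma}
\begin{proof}
The normalized Legendre polynomials of degree $l\ge0$ on $I_j:=(2^{-j-1}T,2^{-j}T)$, $j\ge0$, multiplied by the unit vectors of~$U$, form an orthonormal basis $(e_i)_{i\ge1}$ of~$U_T$. We order it by increasing $j+l$, so that $i\le c(1+j+l)^2$. Each $I_j$ has a Bernstein ellipse in $\mathbb D$ whose parameter is independent of~$j$. Thus $s\mapsto\re^{sA(\bs)}B$ is within $c\,\re^{-l/c}$ of a polynomial of degree less than~$l$, uniformly on $I_j$ and in~$\bs$. By orthogonality, $\kappa_i:=\int_0^T\re^{s\calA}Be_i(s)\rd s$ satisfies
\[
\|\kappa_i\|_\calX\le c\,2^{-j/2}\re^{-l/c}\le a_i
\]
for a suitable constant in~$a_i$. Put
\[
(R_tu)_i:=\sqrt{a_i}\int_0^t\langle u(t-s),e_i(s)\rangle_U\rd s,\qquad \Gamma x:=\sum_{i\ge1}x_i\,\kappa_i/\sqrt{a_i}.
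\]
Then $\|\Gamma\|^2\le\sum_ia_i$ and $\|R_t^*\epsilon_i\|^2\le a_i$. Expanding $u(t-\cdot)\mathbf 1_{(0,t)}$ in the basis gives $S_t=\Gamma R_t$. Strong continuity follows from the continuity of translations in~$L^2$.
\end{proof}

\section{Averaged quadratic approximation of the risk measure}
For $x,\delta\in\calX$ let $z:=C_t(y^\circ(t)+x-g_t)$ and $\chi_j:=\chi^{(j)}(z)[C_t\delta]^j$, $j\ge1$. A subscript $\omega$ indicates moments with respect to the density $\omega:=\re^{\theta\chi(z)}/\bbE[\re^{\theta\chi(z)}]$. Differentiation gives
\begin{align*}
2\ell_t'(x)[\delta]&=\bbE_\omega[\chi_1],\qquad
2\ell_t''(x)[\delta]^2=\bbE_\omega[\chi_2]+\theta\operatorname{Var}_\omega(\chi_1),\\
2\ell_t'''(x)[\delta]^3&=\bbE_\omega[\chi_3]+3\theta\operatorname{Cov}_\omega(\chi_1,\chi_2)
+\theta^2\,\bbE_\omega\big[(\chi_1-\bbE_\omega[\chi_1])^3\big].
\end{align*}
Since $\omega$ is a probability density, it follows that
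\begin{align}\label{eq:der}
\big|\ell_t^{(j)}(x)[\delta]^j\big|\le c\,\Theta^{j-1}\|C_t\delta\|_\calX^j,\qquad j=1,2,3.
\end{align}
Hence $\psi_t:=\ell_t\circ\Gamma$ is convex on $\ell^2$, with $\|\psi_t^{(j)}\|\le c\,\Theta^{j-1}$ and $\ell_t(S_tu)=\psi_t(R_tu)$. As $\omega$ is continuous on~$\frS$, the derivative $\ell_t'(x)$ is represented by an element of~$\calH$, and $\ell_t''(x)$ by a bounded nonnegative self-adjoint operator on~$\calH$. Both depend continuously on $t$ and~$x$.

By a \emph{model} we mean a family of quadratic functions
\[
q_t(x)=\tfrac12\langle Q_tx,x\rangle_\calH+\langle b_t,x\rangle_\calH,\qquad t\in[0,T],
\]
where $Q_t\in\calL(\calH)$ is nonnegative and self-adjoint, $b_t\in\calH$, and both are continuous in~$t$. Additive constants are ignored. Given a trajectory $\bar x$ and perturbations $\eta_1,\dots,\eta_N$ in $\calC([0,T];\calX)$, the \emph{averaged model} at noise level $\tau\ge0$ is
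\begin{align}\label{eq:avg}
\widetilde q_t(x):=\frac1N\sum_{i=1}^N\Big(\ell_t'\big(\bar x(t)+\sqrt\tau\eta_i(t)\big)[x-\bar x(t)]
+\tfrac12\ell_t''\big(\bar x(t)+\sqrt\tau\eta_i(t)\big)[x-\bar x(t)]^2\Big).
\end{align}
For $\tau=0$ this is the Taylor polynomial of $\ell_t$ about~$\bar x(t)$. If in addition $\bar x(t)=S_tu$ with $\|u-u_\star\|\le2$, it is the approximation used in~\cite{GK}.

\section{Optimal feedback law of a quadratic model}
A model $q$ defines the cost $J_q(u):=\frac12\|u\|^2+\int q_t(S_tu)\rd\mu(t)$. Its Hessian is $I+G$, where $G:=\int S_t^*Q_tS_t\rd\mu(t)$ is nonnegative, and of trace class by Lemma~\ref{lem:factor}. We recall from \cite[Part~IV]{BDDM} that the Riccati equation
\begin{align}\label{eq:ric}
-\dot\Pi=\calA^*\Pi+\Pi\calA-\Pi BB^*\Pi+Q_t,\qquad\Pi(T)=Q_T,
\end{align}
has a unique strongly continuous nonnegative mild solution in $\calL(\calH)$, and that
\begin{align}\label{eq:square}
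\langle(I+G)u,u\rangle=\|w\|^2,\qquad\text{where }w(t):=u(t)+B^*\Pi(t)S_tu,
\end{align}
for every $u\in U_T$. Let $h$ be the mild solution of
\begin{align}\label{eq:h}
-\dot h=(\calA^*-\Pi BB^*)h+b_t,\qquad h(T)=b_T.
\end{align}
The following form of \cite[Thm.~4.1]{GK} does not require $Q_t$ to be invertible.

\begin{theorem}\label{thm:fb}
The unique minimizer of $J_q$ is generated by the feedback law
\begin{align}\label{eq:fb}
u(t)=-B^*\big(\Pi(t)(y(\cdot;t)-y^\circ(t))+h(t)\big).
\end{align}
The map $u\mapsto w$ in~\eqref{eq:square} has a bounded inverse~$L$, and
\begin{align}\label{eq:L}
L^*(I+G)L=I,\qquad \|L\|\le1.
\end{align}
\end{theorem}
\begin{proof}
For any $w\in U_T$, the equation $\dot x=(\calA-BB^*\Pi)x+Bw$ with $x(0)=0$ has a unique mild solution, and $Lw:=w-B^*\Pi x$ is the required inverse. Now~\eqref{eq:L} follows from~\eqref{eq:square}. Since~\eqref{eq:h} is adjoint to the equation for~$x$, we have $\int\langle b_t,x(t)\rangle_\calH\rd\mu(t)=\langle B^*h,w\rangle$. Therefore $J_q(Lw)=\frac12\|w\|^2+\langle B^*h,w\rangle$, which is minimal exactly for $w=-B^*h$.
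\end{proof}

\paragraph{Closed-loop response to actuator noise}
Let $\beta$ be a standard Brownian motion in~$U$. The corresponding expectation is denoted by~$\bfE$. Put $\xi(w):=\int_0^T\langle w,\mathrm d\beta\rangle_U$. For a Hilbert--Schmidt operator $R$ on $U_T$ put $R\xi:=\sum_j\xi(e_j)Re_j$, which is independent of the orthonormal basis~$(e_j)$. The perturbations in~\eqref{eq:avg} will be independent copies of the mild solution of
\begin{align}\label{eq:eta}
\mathrm d\eta=(\calA-BB^*\Pi)\eta\rd t+B\rd\beta,\qquad\eta(0)=0.
\end{align}
The closed-loop response to an input $w$ is $S_tLw$. Consequently,
\begin{align}\label{eq:etaL}
\eta(t)=S_tL\xi=\Gamma R_tL\xi\qquad\text{almost surely}.
\end{align}
The paths of $\eta$ can be taken in $\calC([0,T];\calX)$. Indeed, integration by parts gives
\[
\int_0^t\re^{(t-s)\calA}B\rd\beta(s)=\re^{t\calA}B\beta(t)+\int_0^t\calA\re^{s\calA}B\big(\beta(t-s)-\beta(t)\big)\rd s.
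\]
The right-hand side is continuous in $(\bs,t)$, because $\|A(\bs)\re^{sA(\bs)}\|\le c/s$ and $\beta$ is H\"older continuous. The feedback adds a Volterra term with a bounded kernel.

We shall use two standard facts on Gaussian measures~\cite{Bog}. The first is integration by parts: for Hilbert--Schmidt operators $R,\widehat R:U_T\to\ell^2$,
\begin{align}\label{eq:stein}
\bfE\,\psi_t'(x+R\xi)[\widehat R\xi]=\tr\big(\widehat R^*\,\bfE[\psi_t''(x+R\xi)]\,R\big).
\end{align}
The second is the Poincar\'e inequality. It bounds the variance of a smooth Hilbert-space-valued function of $\xi$ by the expected squared Hilbert--Schmidt norm of its derivative.

\section{Convergence of the averaged approximation}
The method has two parameters, a constant $K\ge1$ and a sample size~$N$. Set
\[
d:=\lceil K^3\log^2\Theta\rceil,\qquad\alpha:=\frac1{Kd},\qquad
n(\tau):=d+\min\big\{\Theta^{1/(2\nu)},\tau^{-1/(2\nu+1)}\big\}.
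\]
If $C=0$, we take $n(\tau):=d$ instead. The noise levels are fixed in advance by
\begin{align}\label{eq:tau}
\tau_0:=d^4,\qquad\tau_{k+1}:=(1-s_k)^2\tau_k,\qquad s_k:=\frac{\alpha^4}{K\sqrt{n(\tau_k)}}.
\end{align}
Let $k_\star$ be the first index with $\tau_k\,n(\tau_k)\le\Theta^{-4}/K$.

\begin{algorithm}\label{alg}
Start with the model $q^{(0)}=0$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item Solve \eqref{eq:ric} and~\eqref{eq:h} for the model $q^{(k)}$. Let $u_k$ be the control generated by~\eqref{eq:fb}, and put $\bar x(t):=S_tu_k$.
\item If $k<k_\star$, draw $N$ new independent solutions of~\eqref{eq:eta}, form $\widetilde q$ by~\eqref{eq:avg} with $\tau=\tau_k$, and set $q^{(k+1)}:=(1-\alpha)q^{(k)}+\alpha\widetilde q$.
\item If $k\ge k_\star$, let $q^{(k+1)}$ be given by~\eqref{eq:avg} with $\tau=0$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $U=\bbR^{N_a}$, let $A$ be continuous and satisfy~\eqref{eq:A}, and let $\nu\ge1$ be as in~\eqref{eq:order}. There are constants $K_0$, $c_1$, and, for each $K\ge K_0$, a constant $c_K$, all independent of $\theta$ and~$N$, with the following property. For every $\theta>0$,
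\[
k_\star\le c_K\,\Theta^{1/(4\nu)}\log^{10}\Theta,
\]
and with probability at least $1-c_K\Theta^2/N$ the iterates of Algorithm~\ref{alg} satisfy both of the statements below.
\begin{enumerate}
\item[(i)] For all $k\ge k_\star$,
\[
\|u_{k+1}-u_\star\|\le c_1\Theta^2\|u_k-u_\star\|^2\qquad\text{and}\qquad
c_1\Theta^2\|u_k-u_\star\|\le2^{-2^{k-k_\star}}.
\]
\item[(ii)] For all $\varepsilon\in(0,1]$ we have $J(u_k)-J(u_\star)\le\varepsilon$ whenever
\[
k\ge c_K\min\{\Theta,1/\varepsilon\}^{1/(4\nu)}\log^{10}\Theta+\log_2\log_2(2/\varepsilon).
\]
\end{enumerate}
If $C=0$, the exponent $1/(4\nu)$ can be replaced by $0$ in both places.
\end{theorem}

In the proof, the constants $c$ do not depend on~$K$, and $K$ is taken sufficiently large in terms of them.

\subsection{Centered models}
Fix a model $q$ and $\tau>0$. Let $u$ minimize $J_q$, and let $L$ be any invertible operator satisfying~\eqref{eq:L}. For $v\in U_T$ and a bounded self-adjoint operator $M$ on~$U_T$, define
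\begin{align*}
X_t(v,M)&:=R_tu+\sqrt\tau\,R_tL\big(v+(I+M)\xi\big),\\
F(v,M)&:=\frac1\tau\int\bfE\,\psi_t(X_t(v,M))\rd\mu(t),\\
W(v,M)&:=\int L^*R_t^*\,\bfE[\psi_t''(X_t(v,M))]\,R_tL\rd\mu(t).
\end{align*}
The operator $W(v,M)$ is nonnegative and of trace class. The function $F$ is convex and twice continuously differentiable. By the chain rule and~\eqref{eq:stein},
\begin{align}
F''(v,M)[(\dot v,\dot M)]^2&=\int\bfE\,\psi_t''(X_t(v,M))\big[R_tL(\dot v+\dot M\xi)\big]^2\rd\mu(t),\label{eq:F2}\\
\partial_MF(v,M)[\dot M]&=\tr\big(\dot M\,W(v,M)(I+M)\big).\label{eq:F1}
\end{align}
In particular, $\nabla_v^2F=W(v,M)$. With $W:=W(0,0)$ we introduce the residuals
\[
r:=\tau^{-1/2}L^*u+\nabla_vF(0,0),\qquad E:=L^*L+W-I=W-L^*GL.
\]
They compare the gradient and the Hessian of $J_q$ with those of the exactly averaged model. Their size is measured by
\[
\lambda(q,\tau):=\big(\|r\|^2+\tfrac12\|E\|_\HS^2\big)^{1/2}.
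\]
Two choices of $L$ differ by an orthogonal factor on the right, so $\lambda$ and $\tr W$ do not depend on this choice. We call $(q,\tau)$ \emph{centered} if
\[
\tau\le d^4\qquad\text{and}\qquad\lambda(q,\tau)\le\lambda_0:=\alpha/K.
\]
In this case $\frac12I\preceq L^*L+W\preceq\frac32I$.

Truncation errors will be expressed by $\delta_d:=(\sum_{i>d}a_i)^{1/2}+\re^{-d}\le c\,\re^{-\sqrt d/c}$. Since $\log\Theta\le K^{-3/2}\sqrt d$ and $d\ge K^3$, we have, for large $K$ and all~$\theta$,
\begin{align}\label{eq:tiny}
\Theta^2d^2\delta_d\le1/K.
\end{align}

\begin{lemma}\label{lem:stab}
Let $(q,\tau)$ be centered, $\|v\|\le\alpha$, and $\|M\|\le\alpha$. Then
\begin{align}\label{eq:stab}
\tfrac15I\preceq L^*L+W(v,M)\preceq4I,\qquad\tr W(v,M)\le2\tr W+1.
\end{align}
Moreover, for every bounded self-adjoint operator~$\dot M$,
\begin{align}\label{eq:second}
F''(v,M)[(0,\dot M)]^2\le64\,d\,\tr\big(\dot M\,W(v,M)\dot M\big)+\|\dot M\|^2.
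\end{align}
\end{lemma}
\begin{proof}
Fix $t$ and write $R:=R_tL$. Let $\sfP$ be the orthogonal projection onto the span of $R^*\epsilon_1,\dots,R^*\epsilon_d$. Lemma~\ref{lem:factor} gives $\|R(I-\sfP)\|_\HS\le\delta_d$. A standard Gaussian vector $\zeta$ of dimension at most $d$ satisfies $\bfE\,\re^{|\zeta|^2/4}\le2^{d/2}$, and hence
\begin{align}\label{eq:tail}
\bfE\big[\mathbf 1_{\{|\zeta|^2>9d\}}\big]\le\re^{-d},\qquad
\bfE\big[|\zeta|^2\mathbf 1_{\{|\zeta|^2>16d\}}\big]\le c\,\re^{-d}.
\end{align}

Put $D(v,M):=\bfE\,\psi_t''(X_t(v,M))$. Replacing $R$ by $R\sfP$ in the random vector $X_t(v,M)$ changes this operator by at most $c\,\Theta^2\sqrt\tau\,\delta_d$ in norm. After this replacement, the integrand is a nonnegative operator of norm at most $c\,\Theta$ which depends only on $\sfP(v+(I+M)\xi)$. This is a Gaussian vector in the range of~$\sfP$. Its mean has norm at most~$\alpha$, and its covariance is within $3\alpha$ of the identity. At a point~$z$, the logarithm of its density relative to the standard Gaussian is therefore at most $c\alpha(d+|z|^2)$ in absolute value. On the ball $|z|^2\le16d$ this is at most $c/K\le\log2$. By~\eqref{eq:tail}, both laws assign mass at most $\re^{-d}$ to the complement of the ball. With~\eqref{eq:tiny} we obtain
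\[
\tfrac12D(0,0)-\tfrac cKI\preceq D(v,M)\preceq2D(0,0)+\tfrac cKI.
\]
Multiplying by $R^*$ and~$R$, integrating, and using $\|R\|_\HS\le c$ proves~\eqref{eq:stab}.

Next let $D:=D(v,M)$ and $X:=X_t(v,M)$. The Gaussian vector $Y:=R\sfP\dot M\xi$ has a covariance $\Sigma$ of rank at most~$d$. Write $Y=\Sigma^{1/2}\zeta$, with $\zeta$ standard Gaussian in the range of~$\Sigma$. Then $\psi_t''(X)[Y]^2\le|\zeta|^2\tr(\psi_t''(X)\Sigma)$ holds pointwise, so no independence of $X$ and $Y$ is needed. By~\eqref{eq:tail},
\[
\bfE\,\psi_t''(X)[Y]^2\le16d\,\|D^{1/2}R\sfP\dot M\|_\HS^2+c\,\Theta\re^{-d}\|\dot M\|^2
\le32d\,\|D^{1/2}R\dot M\|_\HS^2+c\,\Theta d\delta_d\|\dot M\|^2.
\]
Also $\bfE\,\psi_t''(X)[R\dot M\xi-Y]^2\le c\,\Theta\delta_d^2\|\dot M\|^2$. Twice the sum of these two bounds dominates the integrand in~\eqref{eq:F2} for $\dot v=0$. Integration and~\eqref{eq:tiny} give~\eqref{eq:second}.
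\end{proof}

\subsection{Effective dimension and suboptimality}
The trace of $W$ takes the place of the dimension of the control space.

\begin{lemma}\label{lem:dim}
If $(q,\tau)$ is centered, then $1+\tr W\le c\,n(\tau)$.
\end{lemma}
\begin{proof}
Split $W=W_{\rm run}+W_{\rm end}$ into the contributions of $[0,T)$ and~$\{T\}$. Both lie between $0$ and $\frac32I$. For a finite-dimensional subspace $\calV\subset U_T$, let $\sfP$ be the orthogonal projection onto $L^*\calV$, and put $L_1:=L(I-\sfP)$. Then $\|L_1\|\le1$, and $L_1^*$ vanishes on~$\calV$. For either part $W_\bullet$ of~$W$,
\begin{align}\label{eq:split}
\tr W_\bullet\le\tfrac32\dim\calV+\tr\big((I-\sfP)W_\bullet(I-\sfP)\big).
\end{align}
For $W_{\rm end}$, take $\calV:=\operatorname{span}\{R_T^*\epsilon_i:i\le d\}$. The last trace is then at most $c\,\Theta\|R_TL_1\|_\HS^2\le c\,\Theta\delta_d^2$. Hence $\tr W_{\rm end}\le cd$, which settles the case $C=0$.

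For $W_{\rm run}$, denote the last trace in~\eqref{eq:split} by~$\mathcal T$, and let $e$ run through an orthonormal basis of~$\calV^\perp$. By~\eqref{eq:stein},
\[
\mathcal T=\tau^{-1/2}\int_0^T\bfE\,\psi_t'(X_t(0,0))[R_tL_1\xi]\rd t,\qquad
R_tL_1\xi=\sum_e\xi(L_1^*e)R_te,
\]
and $\bfE|\xi(L_1^*e)|\le1$. On the other hand, $L_1L_1^*$ is dominated by the projection onto~$\calV^\perp$, so that $\mathcal T\le\sum_e\int_0^T\bfE\,\psi_t''(X_t(0,0))[R_te]^2\rd t$. Using~\eqref{eq:der} in both expressions yields
\begin{align}\label{eq:two}
\mathcal T\le c\min\Big\{\tau^{-1/2}\sum_e\int_0^T\|CS_te\|_\calX\rd t,\ \ \Theta\sum_e\int_0^T\|CS_te\|_\calX^2\rd t\Big\}.
\end{align}

Let $\calV_i$ consist of the piecewise polynomials of degree at most $\nu$ on $2^i$ equal subintervals of $(0,T)$, and take $\calV=\calV_j$. For each $i\ge j$, the space $\calV_{i+1}\ominus\calV_i$ has an orthonormal basis of $N_a(\nu+1)2^i$ multiwavelets~\cite{Alp}. Each such function $e$ is supported in an interval $[t_0,t_0+\Delta]$ with $\Delta=2^{-i}T$, is orthogonal to polynomials of degree at most~$\nu$, and satisfies $\|e\|_{L^1}\le\sqrt\Delta$. By~\eqref{eq:order} and Cauchy's estimate, $\|\partial_s^{\nu+1}C\re^{sA(\bs)}B\|\le cs^{-2}$ on $(0,T]$. We have $S_te=0$ for $t\le t_0$, and
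\[
\|CS_te\|_\calX\le
\begin{cases}
c\,\Delta^{\nu-1/2},&t_0<t\le t_0+2\Delta,\\
c\,\Delta^{\nu+3/2}(t-t_0)^{-2},&t>t_0+2\Delta.
\end{cases}
\]
The first bound comes from~\eqref{eq:order}, and the second from subtracting a Taylor polynomial of degree $\nu$ from the kernel. The two integrals in~\eqref{eq:two} are thus at most $c\Delta^{\nu+1/2}$ and~$c\Delta^{2\nu}$. Summation over $i\ge j$ gives
\[
\tr W_{\rm run}\le c\,2^j+c\min\big\{\tau^{-1/2}2^{-j(\nu-1/2)},\ \Theta\,2^{-j(2\nu-1)}\big\}.
\]
For the least $j\ge0$ with $2^j\ge\min\{\Theta^{1/(2\nu)},\tau^{-1/(2\nu+1)}\}$, the right-hand side is at most $c\,2^j\le c\,n(\tau)$.
\end{proof}

\begin{lemma}\label{lem:gap}
If $(q,\tau)$ is centered, the minimizer $u$ of $J_q$ satisfies $\widetilde J(u)-J(u_\star)\le c\,\tau\,n(\tau)$.
\end{lemma}
\begin{proof}
The function $\Phi(v,s):=\frac1{2\tau}\|u+\sqrt\tau Lv\|^2+F(v,-sI)$ is convex on $U_T\times\bbR$, and $\tau\Phi(v,1)=\widetilde J(u+\sqrt\tau Lv)$. We have $\nabla_v\Phi(0,0)=r$, and $\nabla_v^2\Phi(v,0)\succeq\frac15I$ for $\|v\|\le\alpha$ by~\eqref{eq:stab}. Since $\|r\|<\alpha/10$, it follows that $\Phi(v,0)>\Phi(0,0)$ for $\|v\|=\alpha$. Hence $\Phi(\cdot,0)$ has a global minimizer $v_1$ with $\|v_1\|<\alpha$, and $\Phi(v_1,0)\ge\Phi(0,0)-1$. For every~$v$, convexity, \eqref{eq:F1}, and~\eqref{eq:stab} give
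\[
\Phi(v,1)\ge\Phi(v_1,0)+\partial_s\Phi(v_1,0)=\Phi(v_1,0)-\tr W(v_1,0)\ge\Phi(0,0)-2-2\tr W.
\]
Jensen's inequality shows $\tau\Phi(0,0)\ge\widetilde J(u)$. Choose $v$ with $u+\sqrt\tau Lv=u_\star$ and apply Lemma~\ref{lem:dim}.
\end{proof}

\subsection{One step of the iteration}
We show next that the update of the model reduces $\lambda$ by more than the change of the noise level can increase it.

\begin{lemma}\label{lem:update}
Let $(q,\tau)$ be centered, and let $q^+:=(1-\alpha)q+\alpha\widetilde q$ be formed as in Algorithm~\ref{alg}. With probability at least $1-c\,\Theta\,n(\tau)/(N\alpha^4\lambda_0^2)$,
\[
\lambda(q^+,\tau)\le(1-\alpha^2/2)\lambda_0.
\]
\end{lemma}
\begin{proof}
\emph{A well-conditioned potential.}
Let $\calZ$ be the Hilbert space of pairs $(v,M)$, with $M$ self-adjoint and Hilbert--Schmidt, normed by $(\|v\|^2+2\|M\|_\HS^2)^{1/2}$. On its ball of radius $\alpha$ define
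\begin{align*}
\Psi(v,M):={}&\frac1{2\tau}\|u+\sqrt\tau Lv\|^2+F(v,M)\\
&+\tr\big((L^*L-I)M\big)+\tfrac12\|LM\|_\HS^2+\tr\big(M-\log(I+M)\big).
\end{align*}
By~\eqref{eq:F1}, the second component of its gradient in $\calZ$ is
\begin{align}\label{eq:gradM}
\tfrac12\operatorname{Sym}\big((L^*L+W(v,M))(I+M)-(I+M)^{-1}\big),
\end{align}
where $\operatorname{Sym}$ takes the self-adjoint part. In particular, $\nabla\Psi(0)=(r,E/2)$ has norm $\lambda(q,\tau)$. Moreover,
\[
\Psi''[(\dot v,\dot M)]^2=\|L\dot v\|^2+F''[(\dot v,\dot M)]^2+\|L\dot M\|_\HS^2+\tr\big(((I+M)^{-1}\dot M)^2\big).
\]
The last term lies between $\frac12\|\dot M\|_\HS^2$ and $2\|\dot M\|_\HS^2$. Lemma~\ref{lem:stab} gives $F''[(\dot v,0)]^2\le4\|\dot v\|^2$ and $F''[(0,\dot M)]^2\le cd\|\dot M\|_\HS^2$. As $F''$ is a nonnegative form, we conclude that
\begin{align}\label{eq:Fup}
F''[p]^2\le cd\|p\|_\calZ^2\qquad(p\in\calZ).
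\end{align}
This bound holds at every point $(v,M)$ admitted in Lemma~\ref{lem:stab}. It implies $\Psi''\preceq cd\,I$. Conversely,
\begin{align*}
\tfrac15\|\dot v\|^2\le\|L\dot v\|^2+F''[(\dot v,0)]^2
&\le\|L\dot v\|^2+2F''[(\dot v,\dot M)]^2+cd\|\dot M\|_\HS^2\\
&\le cd\,\Psi''[(\dot v,\dot M)]^2.
\end{align*}
Since $\alpha^{-1}=Kd$, we obtain $\alpha I\preceq\Psi''\preceq\alpha^{-1}I$ on the ball. For the gradient step $p_0:=-\alpha\nabla\Psi(0)$ this yields
\begin{align}\label{eq:gd}
\|\nabla\Psi(p_0)\|=\Big\|\Big(I-\alpha\int_0^1\Psi''(sp_0)\rd s\Big)\nabla\Psi(0)\Big\|\le(1-\alpha^2)\lambda_0.
\end{align}

\emph{The sampling error.}
Let $\widetilde r$ and $\widetilde E$ be defined like $r$ and~$E$, with $\bfE$ replaced by the mean over the $N$ samples. By \eqref{eq:avg} and~\eqref{eq:etaL},
\[
\widetilde r=\tau^{-1/2}L^*\nabla J_{\widetilde q}(u),\qquad\widetilde E=L^*\nabla^2J_{\widetilde q}\,L-I.
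\]
One sample $\mathbf W:=\int L^*R_t^*\psi_t''(X_t(0,0))R_tL\rd\mu(t)$ satisfies $0\preceq\mathbf W\preceq c\,\Theta I$ and $\bfE\mathbf W=W$. Hence $\bfE\|\mathbf W\|_\HS^2\le c\,\Theta\tr W$. The operator $\mathbf W$ is also the derivative, with respect to~$\xi$, of one sample of~$r$. By the Poincar\'e inequality and Lemma~\ref{lem:dim}, both $\widetilde r$ and $\widetilde E$ have variance at most $c\,\Theta\,n(\tau)/N$. Chebyshev's inequality shows that, with the stated probability,
\begin{align}\label{eq:event}
\big\|(\widetilde r,\widetilde E/2)-(r,E/2)\big\|_\calZ\le\alpha^2\lambda_0/4.
\end{align}

\emph{The new model.}
Assume~\eqref{eq:event}. We have $J_{q^+}=(1-\alpha)J_q+\alpha J_{\widetilde q}$ and $\nabla J_q(u)=0$. Thus $L^*\nabla^2J_{q^+}L=I+\alpha\widetilde E$ and $L^*\nabla J_{q^+}(u)=\alpha\sqrt\tau\,\widetilde r$. Put
\[
p=(v,M):=\big(-\alpha(I+\alpha\widetilde E)^{-1}\widetilde r,\ (I+\alpha\widetilde E)^{-1/2}-I\big).
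\]
Then $u+\sqrt\tau Lv$ minimizes $J_{q^+}$, and $L(I+M)$ satisfies~\eqref{eq:L} for~$q^+$. Expansion in powers of $\alpha\widetilde E$ gives
\[
\|p\|_\calZ\le c\alpha\lambda_0\le\alpha,\qquad\|p-p_0\|_\calZ\le\alpha^3\lambda_0/4+c\alpha^2\lambda_0^2.
\]
Together with~\eqref{eq:gd} and $\Psi''\preceq\alpha^{-1}I$, this implies $\|\nabla\Psi(p)\|\le(1-\frac34\alpha^2)\lambda_0+c\alpha\lambda_0^2$. The residuals of $(q^+,\tau)$ are
\[
r^+=(I+M)\nabla_v\Psi(p),\qquad E^+=(I+M)\big(L^*L+W(v,M)\big)(I+M)-I,
\]
and~\eqref{eq:gradM} equals $\frac12\operatorname{Sym}((I+M)^{-1}E^+)$. Therefore
\[
\lambda(q^+,\tau)\le(1+c\|M\|)\|\nabla\Psi(p)\|\le(1-\tfrac34\alpha^2)\lambda_0+c\alpha\lambda_0^2.
\]
Finally, $c\alpha\lambda_0^2=(c/K)\alpha^2\lambda_0\le\alpha^2\lambda_0/4$.
\end{proof}

\begin{lemma}\label{lem:cool}
If $(q,\tau)$ is centered and $0\le s\le\alpha$, then
\[
\lambda\big(q,(1-s)^2\tau\big)\le\lambda(q,\tau)+c\,s\,d\sqrt{n(\tau)}.
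\]
\end{lemma}
\begin{proof}
For $0\le s'\le s$, Lemmas \ref{lem:stab} and~\ref{lem:dim} give $F''(0,-s'I)[(0,I)]^2\le cd\,n(\tau)$. By~\eqref{eq:Fup} and the Cauchy--Schwarz inequality for~$F''$,
\[
\big|F'(0,-sI)[p]-F'(0,0)[p]\big|\le c\,s\,d\sqrt{n(\tau)}\,\|p\|_\calZ\qquad(p\in\calZ).
\]
Mark the quantities at the new noise level with a hat. Then $\widehat W=W(0,-sI)$ and $(1-s)\widehat r=\tau^{-1/2}L^*u+\nabla_vF(0,-sI)$. In view of~\eqref{eq:F1}, the last estimate implies
\[
\|(1-s)\widehat r-r\|+\|(1-s)\widehat W-W\|_\HS\le c\,s\,d\sqrt{n(\tau)}.
\]
We have $\|r\|\le1$ and $\|\widehat W\|_\HS^2\le4\tr\widehat W\le c\,n(\tau)$. Hence a bound of the same form holds for $\widehat r-r$ and for $\widehat E-E=\widehat W-W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{Number of noise levels}
Let $\Theta^{-4}/K\le\delta\le1$, and consider an index $k$ with $\tau_kn(\tau_k)>\delta$. Then $n(\tau_k)\le d+(n(\tau_k)/\delta)^{1/(2\nu+1)}$ and $n(\tau_k)\le d+\Theta^{1/(2\nu)}$. It follows that
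\[
n(\tau_k)\le n_\delta:=2d+4\min\{\Theta,1/\delta\}^{1/(2\nu)},\qquad\tau_k>\delta/n_\delta.
\]
If $C=0$, we may take $n_\delta:=d$. Since $\tau n(\tau)$ increases with~$\tau$, these indices form an initial segment. By~\eqref{eq:tau}, its length is at most
\begin{align}\label{eq:steps}
1+K\alpha^{-4}\sqrt{n_\delta}\,\log(d^4n_\delta/\delta)\le c_K\min\{\Theta,1/\delta\}^{1/(4\nu)}\log^{10}\Theta,
\end{align}
with exponent $0$ in place of $1/(4\nu)$ if $C=0$. The choice $\delta=\Theta^{-4}/K$ gives the bound on~$k_\star$.

\paragraph{The iterates stay centered}
For $q^{(0)}=0$ we have $u=0$, $L=I$, and $E=W$. The bound on $\psi_t'$ and~\eqref{eq:stein} show that $\|r\|$ and $\tr W$ are at most $c\tau_0^{-1/2}$. Since $\|W\|_\HS\le\tr W$ and $d\ge K^3$,
\[
\lambda(q^{(0)},\tau_0)\le c/d^2\le1/(K^2d)=\lambda_0.
\]
Suppose that $(q^{(k)},\tau_k)$ is centered and $k<k_\star$. We apply Lemma~\ref{lem:update} conditionally on the earlier samples. On the event described there, Lemma~\ref{lem:cool} applies to $(q^{(k+1)},\tau_k)$. Because $s_kd\sqrt{n(\tau_k)}=\alpha^2\lambda_0/K$, it gives
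\[
\lambda(q^{(k+1)},\tau_{k+1})\le(1-\alpha^2/2)\lambda_0+(c/K)\alpha^2\lambda_0\le\lambda_0.
\]
The probability that one of these steps fails is at most
\[
k_\star\,\frac{c\,\Theta(d+\Theta^{1/2})}{N\alpha^4\lambda_0^2}
\le\frac{c_K\Theta^{7/4}\log^{24}\Theta}{N},
\]
which is bounded by $c_K\Theta^2/N$ after enlarging~$c_K$. Outside this event, Lemma~\ref{lem:gap} yields
\begin{align}\label{eq:phase1}
\widetilde J(u_k)-J(u_\star)\le c\,\tau_kn(\tau_k),\qquad0\le k\le k_\star.
\end{align}

\paragraph{Quadratic convergence}
By~\eqref{eq:der}, we have $I\preceq\nabla^2\widetilde J\preceq c\,\Theta I$, and $\nabla^2\widetilde J$ has Lipschitz constant at most~$c\,\Theta^2$. For $k\ge k_\star$ the algorithm performs Newton steps for~$\widetilde J$. Taylor's formula therefore gives, with some $c_1\ge1$ independent of~$K$,
\begin{align}\label{eq:newton}
\|u_{k+1}-u_\star\|\le c_1\Theta^2\|u_k-u_\star\|^2,\qquad
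\widetilde J(u_k)-J(u_\star)\le c_1\Theta\|u_k-u_\star\|^2.
\end{align}
By \eqref{eq:trunc}, \eqref{eq:phase1}, and the definition of~$k_\star$, we have $c_1\Theta^2\|u_{k_\star}-u_\star\|\le c/\sqrt K\le\frac12$. Induction proves~(i). It also follows that
\begin{align}\label{eq:phase2}
\widetilde J(u_k)-J(u_\star)\le\Theta^{-1}2^{-2^{k-k_\star}},\qquad k\ge k_\star.
\end{align}
By~\eqref{eq:trunc}, it suffices to prove~(ii) for~$\widetilde J$. If $\varepsilon<1/\Theta$, it follows from~\eqref{eq:phase2} and the bound on~$k_\star$. If $\varepsilon\ge1/\Theta$, then~\eqref{eq:phase2} covers all $k\ge k_\star$. For $k<k_\star$ we use~\eqref{eq:phase1} together with~\eqref{eq:steps} for $\delta=\varepsilon/K$.\qed

\begin{remark}
We add three observations.
\begin{itemize}
\item The feedback gains converge as well. Let $\Pi_k$ belong to $q^{(k)}$, and let $\Pi_\star$ belong to the Taylor model at~$u_\star$. For $x\in\calX$, the number $\frac12\langle\Pi(t)x,x\rangle_\calH$ is the optimal value of the homogeneous problem starting from $x$ at time~$t$. Comparison with the zero control bounds the optimal state of that problem by $c\sqrt\Theta\|x\|_\calX$. Inserting the minimizer of each problem into the other and using~\eqref{eq:der} gives
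\[
|\langle(\Pi_{k+1}(t)-\Pi_\star(t))x,x\rangle_\calH|\le c\,\Theta^3\|u_k-u_\star\|\,\|x\|_\calX^2,\qquad k\ge k_\star.
\]
\item Consider the diffusion-reaction equation of \cite[Sect.~7]{GK}, and let $C$ be the restriction to a set at positive distance from the actuators. The Davies--Gaffney estimate $\|C\re^{zA(\bs)}B\|\le c\,\re^{-1/(c|z|)}$ holds in a sector, by the perturbation method of~\cite{Dav}. Thus every $\nu$ is admissible, and the exponent of $\Theta$ in the bound on $k_\star$ can be made arbitrarily small. Such observation operators are not bounded below.
\item Theorem~\ref{thm:fb} and~\eqref{eq:newton} do not use $\dim U<\infty$. For any Hilbert space $U$ and any bounded $C$ and~$P$, the SQP controls thus converge quadratically from a ball of radius of order $\Theta^{-2}$ about~$u_\star$.
\end{itemize}
\end{remark}

\section{A lower bound for the SQP method}
For $u\in U_T$, let $\widehat u$ be the minimizer of the second-order Taylor polynomial of $J$ at~$u$, that is, the result of one step of the method in~\cite{GK}. The following example is modeled on the well-known slow movement of free boundaries in active set methods for obstacle problems. It covers damping, line searches, and momentum, but not regularization of the subproblems or continuation in~$\theta$.

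\begin{theorem}\label{thm:lower}
There are a problem \eqref{eq:J}--\eqref{eq:sys} satisfying our assumptions, with $V=H=\bbR^3$, $U=\bbR$, and invertible $C$ and~$P$, and a constant $\gamma>0$, such that the following holds for all $\theta\ge1$ and $\kappa\ge0$. Let $u_0=0$. Let each $u_{k+1}$ be a linear combination of $u_0,\widehat u_0,\dots,u_k,\widehat u_k$ whose coefficients have absolute sum at most~$\theta^\kappa$. Then
\[
J(u_k)-J(u_\star)>1\qquad\text{for all}\quad k\le\frac{\gamma\sqrt\theta}{2\log(30\,\theta^{1+\kappa})}.
\]
\end{theorem}
\begin{proof}
Take $T=1$, $f=0$, $g=0$, $P=I$, and $g_T=(10\re,0,0)$. Choose $C$ with $\|Cy\|^2=|y|^2+y_1y_3$, and consider
\[
\dot y_1=u,\qquad\dot y_2=-\sigma_1y_3,\qquad\dot y_3=\sigma_1y_2,\qquad y(0)=(0,1,0).
\]
The state is $(x(t),\cos\sigma_1t,\sin\sigma_1t)$, where $x(t)=\int_0^tu$. With $\Lambda_t(z):=\log\bbE[\re^{z\sin\sigma_1t}]$ we find
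\[
J=J_0(x)+\frac1{2\theta}\int_0^1\Lambda_t(\theta x)\rd t,\qquad
J_0(x):=1+\frac12\int_0^1(\dot x^2+x^2)\rd t+\frac12(x(1)-10\re)^2.
\]

\emph{Bounds on $\Lambda_t$.}
The function $\Lambda_t$ is even, and $0\le\Lambda_t(z)\le|z|$. Its first two derivatives are the mean and the variance of $\sin\sigma_1t$ under an exponentially tilted law. Hence $|\Lambda_t'|\le1$ and $0\le\Lambda_t''\le1$. For $|z|\le1$ the tilting factor is at least~$\re^{-2}$, so there is $c_0\in(0,1]$ with
\begin{align}\label{eq:curv}
\Lambda_t''(z)\ge c_0\qquad\text{for }|z|\le1,\ \tfrac14\le t\le1.
\end{align}
The density of $\sin\sigma_1t$ varies on its support by a factor of at most $1/\cos1<2$. For $z>0$, the tilted second moment of $\sin t-\sin\sigma_1t$ is therefore at most twice that of an exponential variable with rate~$z$. This gives $\Lambda_t''(z)\le4/z^2$. Consequently,
\begin{align}\label{eq:source}
m_t(z):=\tfrac12\big(z\Lambda_t''(z)-\Lambda_t'(z)\big)\qquad\text{satisfies}\qquad|m_t(z)|\le\min\{|z|,\tfrac32\}.
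\end{align}

\emph{One SQP step.}
The function $\widehat x(t):=\int_0^t\widehat u$ solves the Euler--Lagrange equation
\[
-\widehat x''+\big(1+\tfrac\theta2\Lambda_t''(\theta x)\big)\widehat x=m_t(\theta x),\qquad
\widehat x(0)=0,\qquad\widehat x'(1)+\widehat x(1)=10\re.
\]
Testing with $\widehat x$ gives $\|\widehat x\|_\infty^2\le\|\widehat x'\|_{L^2}^2\le(10\re+\frac32)\|\widehat x\|_\infty$, so that $\|\widehat x\|_\infty\le30$. Set $\gamma:=c_0/12$ and
\[
w(t):=\exp\Big(\gamma\sqrt\theta\big((t-\tfrac14)_+^2-\tfrac9{16}\big)\Big).
\]
This function is nondecreasing, has a Lipschitz derivative, and satisfies $w(1)=1$. Moreover, $w''=0$ on $(0,\frac14)$ and $w''\le\frac12c_0\theta w$ on $(\frac14,1)$. We claim that, for every $a\ge1$,
\begin{align}\label{eq:front}
|x|\le aw\ \text{ on }[0,1]\qquad\Longrightarrow\qquad|\widehat x|\le30\,\theta aw\ \text{ on }[0,1].
\end{align}
Where $\theta aw\ge1$, the conclusion follows from $\|\widehat x\|_\infty\le30$. The remaining set is empty or an interval $[0,t_1)$ with $\theta aw(t_1)=1$. On this interval $|\theta x|\le1$. Hence \eqref{eq:curv} and~\eqref{eq:source} give
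\[
-w''+\big(1+\tfrac\theta2\Lambda_t''(\theta x)\big)w\ge w,\qquad|m_t(\theta x)|\le\theta aw.
\]
The function $30\,\theta aw$ dominates $|\widehat x|$ at $0$ and at~$t_1$. The maximum principle, applied to~$\pm\widehat x$, proves~\eqref{eq:front}.

\emph{Conclusion.}
By induction, the state $x_k$ of $u_k$ satisfies $|x_k|\le(30\,\theta^{1+\kappa})^kw$. Since $w(\frac12)=\re^{-\gamma\sqrt\theta/2}$, we have $|x_k(\frac12)|\le1$ in the stated range of~$k$. The quadratic functional $J_0$ is minimized by $x^\circ(t)=10\sinh t$. Using $J_0\le J\le J_0+\frac12\int_0^1|x|\rd t$, we obtain
\begin{align*}
J(u_k)-J(u_\star)&\ge\frac12\int_0^{1/2}(\dot x_k-\dot x^\circ)^2\rd t-\frac12\int_0^1x^\circ\rd t\\
&\ge(10\sinh\tfrac12-1)^2-5(\cosh1-1)>1.\qedhere
\end{align*}
\end{proof}

For the same example, Theorem~\ref{thm:main} shows that Algorithm~\ref{alg} attains any fixed accuracy in $O(\log^{10}\Theta)$ steps, with high probability.

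\section{Conclusions and outlook}
For parabolic systems with finitely many actuators, averaging over closed-loop noise turns the local Riccati-based synthesis of~\cite{GK} into a global one. With high probability, quadratic convergence sets in after $\Theta^{1/4}$ Riccati equations, up to logarithms, irrespective of the number of uncertain parameters. An SQP method with polynomially bounded step sizes can require $\Theta^{1/2}$ of them, again up to logarithms.

The result is asymptotic. We have not optimized $K_0$, the power of the logarithm, or the sample size, and we make no claim about running times at moderate~$\theta$. It remains open whether the exponent $1/4$ is optimal, and whether a comparable bound holds for infinite-dimensional~$U$. Adaptive noise levels and the effect of discretizing the parameter space also deserve further study.

\begin{thebibliography}{99}\small
\bibitem{Alp} B.~K. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.} 24, 1993.
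\bibitem{AKRS} H.~Antil, D.~P. Kouri, D.~Ridzal, and T.~M. Surowiec. RALES: A risk-averse augmented Lagrangian equality-constrained SQP method. arXiv:2611.13201, 2026.
\bibitem{BGSV} N.~Baumgarten, P.~A. Guth, D.~Schneiderhan, and T.~Vanzan. Multilevel stochastic gradient descent for risk-averse PDE-constrained optimization. arXiv:2606.09291, 2026.
\bibitem{BDDM} A.~Bensoussan, G.~Da~Prato, M.~C. Delfour, and S.~K. Mitter. \emph{Representation and Control of Infinite Dimensional Systems}. 2nd ed., Birkh\"auser, 2007.
\bibitem{Bog} V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.
\bibitem{BJLLS} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. \emph{NeurIPS}, 2019.
\bibitem{CJJ} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, and K.~Tian. Acceleration with a ball optimization oracle. \emph{NeurIPS}, 2020.
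\bibitem{CB} E.~Challis and D.~Barber. Gaussian Kullback--Leibler approximate inference. \emph{J. Mach. Learn. Res.} 14, 2013.
\bibitem{Dav} E.~B. Davies. \emph{Heat Kernels and Spectral Theory}. Cambridge University Press, 1989.
\bibitem{DBW} J.~C. Duchi, P.~L. Bartlett, and M.~J. Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM J. Optim.} 22, 2012.
\bibitem{DGHS} P.~Dvurechensky, C.~Geiersbach, M.~Hinterm\"uller, and F.~Sauer. A globally convergent stochastic semismooth Newton method for strongly convex problems in Hilbert spaces. arXiv:2611.08061, 2026.
\bibitem{GKKSS} P.~A. Guth, V.~Kaarnioja, F.~Y. Kuo, C.~Schillings, and I.~H. Sloan. Parabolic PDE-constrained optimal control under uncertainty with entropic risk measure using quasi-Monte Carlo integration. arXiv:2208.02767, 2022.
\bibitem{GK} P.~A. Guth and K.~Kunisch. Approximation of risk-averse optimal feedback control. arXiv:2508.15618, 2025.
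\bibitem{JST} A.~Jambulapati, A.~Sidford, and K.~Tian. Closing the computational-query depth gap in parallel stochastic convex optimization. arXiv:2406.07373, 2024.
\bibitem{KV} A.~T. Kalai and S.~Vempala. Simulated annealing for convex optimization. \emph{Math. Oper. Res.} 31, 2006.
\bibitem{KR} M.~E. Khan and H.~Rue. The Bayesian learning rule. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{KMKL} N.~Kumar, T.~M\"ollenhoff, M.~E. Khan, and A.~Lucchi. Optimization guarantees for square-root natural-gradient variational inference. arXiv:2507.07853, 2025.
\bibitem{LBB} M.~Lambert, F.~Bach, and S.~Bonnabel. Variational dynamic programming for stochastic optimal control. arXiv:2404.14806, 2024.
\bibitem{LeL} Q.~Le~Lidec, F.~Schramm, L.~Montaut, C.~Schmid, I.~Laptev, and J.~Carpentier. Leveraging randomized smoothing for optimal control of nonsmooth dynamical systems. arXiv:2203.03986, 2022.
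\bibitem{LS} Y.~T. Lee and A.~Sidford. Path finding methods for linear programming. \emph{FOCS}, 2014.
\bibitem{Nes} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{NN} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{Ouh} E.~M. Ouhabaz. \emph{Analysis of Heat Equations on Domains}. Princeton University Press, 2005.
\bibitem{RSFH} V.~Roulet, S.~Srinivasa, M.~Fazel, and Z.~Harchaoui. On global and local convergence of iterative linear quadratic optimization algorithms for discrete time nonlinear control. arXiv:2204.02322, 2022.
\bibitem{SS} D.~Sch\"otzau and C.~Schwab. Time discretization of parabolic problems by the $hp$-version of the discontinuous Galerkin finite element method. \emph{SIAM J. Numer. Anal.} 38, 2000.
\end{thebibliography}

\end{document}
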